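# Boundedly many scenarios suffice for decision dependent uncertainty that acts through a few totals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decisions determine the times at which uncertain parameters are observed, the usual stochastic program has exponentially many scenarios in the number of sources of uncertainty. We consider sources that are independent or jointly Gaussian, do not enter the constraints, and affect the objective in a Lipschitz manner through $r$ running totals. The constraints on the decisions and the horizon are arbitrary. We prove that these sources can be replaced by surrogate sources whose number of joint outcomes depends only on $r$ and an accuracy $\epsilon$. The optimal value changes by at most $\epsilon L\sigma$, where $L$ is the Lipschitz constant and $\sigma$ bounds the standard deviation of the totals. Policies can be converted in both directions. For Gaussian sources, $\exp(O(r\epsilon^{-2}\log(2r/\epsilon)))$ outcomes suffice, and the exponent is optimal up to the logarithm for models with one plan per scenario.

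## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ t,\ j$ | Source, time period, surrogate source |
| $a=(a_1,\dots,a_T)$ | Plan, that is, the decisions of all periods |
| $\theta_i$ | Parameter of source $i$, for $i=1,\dots,I$ |
| $\zeta$ | Uncertain data that are kept unchanged |
| $X_t,\ M_t$ | Increment and value of the totals, in $\mathbb R^r$ |
| $L,\ \sigma^2$ | Lipschitz constant, bound on the variance of the totals |

## 1. Introduction

In many planning problems a parameter becomes known only when the decision-maker acts on it. The reserves of a field are learned by drilling, and the yield of a process by running it. Jonsbråten et al. [12] introduced stochastic programs of this kind. Goel and Grossmann [9] gave a general model with conditional non-anticipativity constraints and showed that only neighboring scenarios need to be linked. Their model contains a copy of the deterministic problem for every combination of outcomes, so its size is exponential in the number of sources.

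Later work has reduced the number of constraints further; see Apap and Grossmann [2] and Boland et al. [4]. The number of scenarios is harder to reduce. Solak et al. [18] sample scenarios, but sampled scenarios can be told apart after a few observations. Catalán and Canut-de-Bon [5] note that one observation suffices when the parameters are continuous, and develop dual bounds instead. Ma et al. [16] obtain statistical bounds for one stage of probing, and Vayanos et al. [20] use decision rules. The approximation theory of scenario trees (Pflug and Pichler [17]) assumes that information arrives independently of the decisions, and its trees grow exponentially with the horizon.

In this paper we show that, for a broad class of problems, neither the number of sources nor the horizon need affect the number of scenarios. In this class the sources do not enter the constraints, and the profit is a Lipschitz function of $r$ totals. Examples of totals are the capacity installed for each product and the current estimates of $r$ geological factors. Up to an additive error $\epsilon L\sigma$, we prove the following.

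1. Independent sources with arbitrary distributions of finite variance can be replaced by surrogate sources whose number of joint outcomes depends only on $r$ and $\epsilon$ (Theorem 1).
2. For Gaussian sources with arbitrary correlations, $\exp(O(r\epsilon^{-2}\log(2r/\epsilon)))$ outcomes suffice (Theorem 2).
3. An $\epsilon L\sigma$-optimal policy may need $\exp(\Omega(r\epsilon^{-2}))$ different plans for small $\epsilon$, even if the times of observation are fixed (Theorem 3).

Exogenous uncertainty is kept as it is and multiplies the number of scenarios. The quantity $L\sigma$ bounds, up to a factor of two, the loss from ignoring the sources altogether. Thus the error is measured on the scale of the uncertainty, however large the deterministic cash flows are.

The difficulty is that an approximate policy must take exactly the same actions as the policy it imitates. One different action may violate a constraint or change what is observed next. We therefore run the given policy on simulated observations that have exactly the right distribution. Real observations are deposited in a small random reserve, and simulated ones are withdrawn from it. The distribution of the reserve is preserved, so the simulated and real totals do not drift apart.

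The closest earlier results are of two kinds. Bhalgat et al. [3], Li and Yuan [14] and Fu et al. [6] show that policies with few blocks are nearly optimal when the state moves monotonically and the constraints have a particular form. Our use of compound Poisson signatures follows [14]. Krylov [13] and Jakobsen et al. [11] approximate controlled diffusions by piecewise constant policies, using smoothing and Taylor expansion. They allow coefficients that depend on the state, which we do not, but their set of controls does not depend on past decisions. Our local estimates are the classical ones of Lindeberg and of Gnedenko and Kolmogorov [7]. An error with a stationary Gaussian law appears in the discrepancy algorithm of Liu et al. [15], and lazy updating of a covariance matrix in Abbasi-Yadkori et al. [1]. To our knowledge, the simulation argument and the reductions are new.

Sections 2 to 4 give the background, the problem and the notation. Section 5 presents the reduced models and section 6 their properties. Section 7 describes the conversion of policies, and section 8 treats two applications.

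## 2. Background

We say that a source is *opened* in the period in which its uncertainty is resolved. Model $(P2)$ of [9] has one plan for each element of $\Xi\times\Theta_1\times\dots\times\Theta_I$, where $\Xi$ lists the exogenous outcomes and $\Theta_i$ the outcomes of source $i$. Two plans must agree until their scenarios can be distinguished. We keep this model and change the sources to which it is applied. Two examples show what a reduction has to overcome.

*Example 1.* Let $\theta_1,\dots,\theta_I$ be independent fair signs, with $I$ even. We may open half of them and must then forecast $I^{-1/2}\sum_i\theta_i$, paying the absolute error. The optimal loss tends to $\pi^{-1/2}$. In a sample of $N$ scenarios, the first $I/2$ signs distinguish all scenarios with probability at least $1-N^22^{-I/2}$. The sampled model then reports zero loss. Thus sampling needs exponentially many scenarios even for a single total.

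*Example 2.* For $k=1,\dots,n$, take independent fair signs $\theta_k,\theta_{k,+1},\theta_{k,-1}$. We observe all $\theta_k$, open one source of each remaining pair, choose $x=\pm1$, and earn $x\prod_k\theta_{k,\theta_k}$. The optimal profit is one. A policy that uses only $N$ plans opens the right sources with probability at most $N2^{-n}$, and so earns at most that much. Thus it is not enough that the profit depend on a single uncertain number. The way in which the sources combine matters.

## 3. Generic problem description

In period $t$ the decision $a_t$ is implemented and information is then received. The decision specifies which sources are opened, each in one of finitely many *modes*, together with any other discrete or continuous quantities. Each source is opened at most once. A mode may be a size, or a rule for operating the source as a function of its own outcome. Decisions taken at the end of a period are counted with the next period.

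The random element $\zeta$ has $S_0$ possible values and is independent of the sources $\theta_i$. It contains the exogenous parameters and any endogenous sources that we choose not to reduce. In period $t$ we observe a function $o_t(a_1,\dots,a_t,\zeta)$ and a signal $Y_t$ from the sources just opened. The signal determines a centered increment $X_t\in\mathbb R^r$, and $M_t=X_1+\dots+X_t$. We consider two cases.

*Independent case.* The $\theta_i$ are independent and $Y_t$ lists the newly observed outcomes. A source contributes a centered vector that depends on its mode and outcome. We call this random vector a *piece*. The increment $X_t$ is the sum of the pieces opened in period $t$. Centering is no restriction, since the means are functions of the plan.

*Gaussian case.* The $\theta_i$ and a vector $g\in\mathbb R^r$ are centered and jointly Gaussian. The total $M_t$ is the conditional mean of $g$ given the opened sources. The signal $Y_t$ is the vector of new outcomes minus their conditional means given the earlier outcomes. If the profit depends on $g$ itself, we append a period in which $g$ is opened.

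Both cases have the following property.

**(A1)** Given $\zeta$, the random numbers of the policy and all earlier signals, the law of $Y_t$ is determined by the openings and modes of periods $1,\dots,t$. The increment $X_t$ is a function of these and of $Y_t$. We denote its law by $\nu_t$.

We make three assumptions. Norms of vectors are Euclidean.

**(A2)** A policy is feasible if $(a,\zeta)\in\mathcal F$ almost surely. The set $\mathcal F$ is arbitrary, and a feasible policy exists. We call a plan feasible if it occurs in $\mathcal F$.

**(A3)** The profit is $F(a,\zeta,M_1,\dots,M_T)$. It is bounded at $M=0$, and there are constants $L_t\ge0$ with sum $L$ such that
$$|F(a,\zeta,M)-F(a,\zeta,M')|\le\sum_tL_t|M_t-M'_t|.$$

**(A4)** Along every feasible plan, $\sum_t\int|x|^2\,d\nu_t\le\sigma^2$.

The aim is to maximize expected profit. Policies may be randomized, and all sets and maps are measurable. Budgets, precedence relations, fixed charges and integrality can all be expressed through $\mathcal F$ and $F$.

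## 4. Notations and definitions

Let $W$ be the 1-Wasserstein distance between laws on $\mathbb R^r$, and let $*$ denote convolution. Write $N_\delta$ for the centered Gaussian law with covariance $\delta\,\mathrm{Id}$, and put
$$W_\delta(\alpha,\alpha')=W(\alpha*N_\delta,\alpha'*N_\delta).$$
Convolution with a common law does not increase $W$. Hence $W_\delta\le W$, and the triangle inequality gives
$$W_\delta(\alpha_1*\alpha_2,\alpha_1'*\alpha_2')\le W_\delta(\alpha_1,\alpha_1')+W_\delta(\alpha_2,\alpha_2').\tag{1}$$

We use two standard facts about nets [21, Chapter 4]. The unit ball and the unit sphere have $\tau$-nets with at most $(1+2/\tau)^r$ points. If $\mathcal V$ is a $\frac14$-net of the sphere and $A$ is symmetric, then $\|A\|\le2\max_{w\in\mathcal V}|w^\top Aw|$.

For the remaining definitions, scale the totals so that $\sigma=1$. Fix $0<\epsilon\le1$ and put
$$\delta=\epsilon^2/r,\qquad\rho=\epsilon\delta,\qquad J=\lceil1/(\epsilon\rho)\rceil,\qquad v_0=\epsilon\delta^{3/2}.\tag{2}$$
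Let $\mathcal E$ be a $(1/J)$-net of the sphere. The set of *types* is
$$\mathcal Z=\{k\rho e:\ e\in\mathcal E,\ k=1,\dots,J\}.$$
A vector $x$ with $0<|x|\le J\rho$ has the type $z(x)=\lceil|x|/\rho\rceil\rho e$, where $e\in\mathcal E$ is nearest to $x/|x|$. Other vectors have no type.

A piece $X$ is *small* if $E|X|^2\le v_0$, and *large* otherwise. The *signature* of a small piece is the vector $\gamma(X)$ with entries
$$\gamma_z(X)=E\big[|X|^2\,\mathbf 1\{z(X)=z\}\big],\qquad z\in\mathcal Z.$$
For $\gamma\in\mathbb R_+^{\mathcal Z}$, let $\Pi(\gamma)$ be the law of $\sum_zz(P_z-EP_z)$, where the $P_z$ are independent Poisson variables with means $\gamma_z/|z|^2$. Its second moment is $\sum_z\gamma_z$, and $\Pi(\gamma)*\Pi(\gamma')=\Pi(\gamma+\gamma')$.

Every law with second moment at most one is within $W$-distance $\alpha=\epsilon v_0$ of a law with $m$ equally likely atoms, where
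$$m=\lceil9n_0/\alpha^2\rceil,\qquad n_0=(1+18/\alpha^2)^r.$$
Indeed, move the mass outside the ball of radius $3/\alpha$ to the origin, and then move all mass to an $(\alpha/3)$-net of that ball. Finally, round the probabilities down to multiples of $1/m$ and put the remainder at the origin. Each step costs at most $\alpha/3$. We fix such a list of $m$ atoms, possibly with repetitions, for every large piece that occurs in a feasible plan.

## 5. Models

A reduced problem keeps $a$, $\zeta$, $o_t$, $\mathcal F$ and $F$. Opening an original source has the same costs and constraints as before, but reveals nothing. The totals are generated instead by new independent *surrogate sources*. Linear constraints tie their openings to those of the original sources.

**Model $(R1)$.** This model is for the independent case, with $\sigma=1$. Put
$$h=\min\{\epsilon\rho^3,\ \epsilon^2/|\mathcal Z|\}.$$
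For each type $z$ there are $\lfloor1/h\rfloor$ surrogates with two outcomes. When opened, each contributes $z(B-q_z)$, where $B$ is a Bernoulli variable with mean $q_z=h/|z|^2\le1$. Let $n_{z,t}$ be the number of them opened up to period $t$. Let $\gamma_t$ be the sum of the signatures of the small pieces opened up to period $t$. We require
$$h\,n_{z,t}\le\gamma_{z,t}\le h\,(n_{z,t}+1)\qquad\forall z,t.\tag{3}$$

There are also $\lfloor1/v_0\rfloor$ surrogates that are uniform on $\{1,\dots,m\}$. In each period, those opened must be matched one to one with the large pieces opened. A surrogate with outcome $k$ contributes the $k$th atom of the piece matched with it.

**Model $(R2)$.** This model applies in both cases. Fix an integer $R\ge1$ and put $\eta=\sigma/\sqrt R$. There are $R$ surrogates $\xi_1,\dots,\xi_R$. Each is a sum of $R^2$ independent fair signs divided by $R$, so it has variance one and $R^2+1$ outcomes.

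When surrogate $j$ is opened, the decision-maker selects a direction $e_j$ from a fixed $\frac1{2R}$-net of the sphere. The surrogate then contributes $\eta e_j\xi_j$. Let $K_t$ be the sum of the covariance matrices of the original laws $\nu_1,\dots,\nu_t$. Let $Q_t$ be the sum of $\eta^2e_je_j^\top$ over the surrogates opened up to period $t$. We require
$$|w^\top(K_t-Q_t)w|\le2\eta^2\qquad\forall w\in\mathcal V,\ \forall t.\tag{4}$$

Both reduced problems have the Cartesian structure assumed in [9] whenever $\zeta$ has it. Model $(P2)$ can then be written for them without change.

## 6. Model properties

We say that two problems are *equivalent within $c$* if every feasible policy of either can be converted into a feasible policy of the other, with the same law of $(a,\zeta)$ and an expected profit that differs by at most $c$. The optimal values then differ by at most $c$. An optimal policy of one problem gives a $2c$-optimal policy of the other.

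The first proposition is the basis of both reductions.

**Proposition 1.** *Let $P$ and $P'$ satisfy (A1)–(A3), with increments that need not be centered. Suppose they have the same plans and the same $\zeta$, $o_t$, $\mathcal F$ and $F$. Let their increment laws be $\nu_t$ and $\nu'_t$. Suppose there are laws $\mu_0,\dots,\mu_T$ on $\mathbb R^r$, with $\mu_t$ determined by the openings and modes up to period $t$, such that along every feasible plan*
$$\int|x|\,d\mu_t\le\kappa\quad\forall t,\qquad\sum_{t=1}^TW(\mu_{t-1}*\nu'_t,\ \nu_t*\mu_t)\le\Delta.\tag{5}$$
*Then every feasible policy of $P$ can be converted into a feasible policy of $P'$ with the same law of $(a,\zeta)$. The expected profits differ by at most $L(2\kappa+\Delta)$.*

*Proof.* See Appendix A. □

**Proposition 2.** *Let $X$ be a centered random vector with law $\nu$, covariance matrix $C$ and second moment $v=E|X|^2$.*

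*(a) For every $\delta>0$, $\ W_\delta(\nu,N(0,C))\le E|X|^3/\delta$.*

*(b) With the parameters (2), if $v\le v_0$, then $W_\delta(\nu,\Pi(\gamma(X)))\le3\epsilon v$.*

*Proof.* See Appendix B. □

**Theorem 1.** *In the independent case, under (A2)–(A4), the problem is equivalent to $(R1)$ within $9\epsilon L\sigma$. Model $(R1)$ has at most $S_0\exp\big((2r/\epsilon)^{O(r)}\big)$ scenarios, for any number of sources and periods and any distributions of the sources.*

*Proof.* Take $\sigma=1$. The number of scenarios is at most $S_02^{|\mathcal Z|/h}m^{1/v_0}$, and $|\mathcal Z|\le J(1+2J)^r$. This gives the stated bound.

Add the decisions about surrogates, with their constraints, to the original problem as well. There they have no effect on information or profit. Any feasible policy can be extended period by period: take $n_{z,t}=\lfloor\gamma_{z,t}/h\rfloor$ and match large pieces with unused uniform surrogates. By (A4) there are enough surrogates of both kinds. The two problems now have the same plans and constraints.

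Assign to a surrogate of type $z$ the signature that equals $h$ in coordinate $z$ and zero elsewhere. A Bernoulli and a Poisson variable with mean $q$ are at distance $2(e^{-q}-1+q)\le q^2$. Hence the contribution of this surrogate differs in $W$ from $\Pi$ of its signature by at most
$$|z|q_z^2=h^2/|z|^3\le\epsilon h.\tag{6}$$

Let $P$ be either problem and $P'$ the other. Let $\Gamma_t$ and $\Gamma_t'$ be their accumulated signatures. By (3), these differ by at most $h$ in each coordinate. We may therefore define
$$\mu_t=N_\delta*\Pi(h\mathbf 1+\Gamma'_t-\Gamma_t).$$
Its second moment is at most $r\delta+2h|\mathcal Z|\le3\epsilon^2$. Thus we can take $\kappa=\sqrt3\,\epsilon$.

In $\nu_t$ and $\nu_t'$, replace each small piece and each two-outcome surrogate by $\Pi$ of its signature. Replace each large piece by its law with $m$ atoms. After these replacements, the two laws in the second part of (5) coincide, because
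$$(h\mathbf 1+\Gamma'_{t-1}-\Gamma_{t-1})+(\Gamma_t'-\Gamma'_{t-1})=(\Gamma_t-\Gamma_{t-1})+(h\mathbf 1+\Gamma'_t-\Gamma_t).$$
Both laws contain the factor $N_\delta$. By (1), it suffices to add the $W_\delta$-costs of the replacements along a plan.

The small pieces cost at most $3\epsilon$, by Proposition 2(b) and (A4). At most $1/h$ two-outcome surrogates are opened, by (3) and (A4), so they cost at most $\epsilon$ by (6). At most $1/v_0$ large pieces are opened, and they cost at most $\epsilon$. Thus we can take $\Delta=5\epsilon$. Since $2\sqrt3+5<9$, Proposition 1 gives the result. □

For the next theorem, put $\beta=0$ in the Gaussian case. In the independent case, let $\beta$ be the largest sum of $E|X|^3$ over the pieces opened by a feasible plan.

**Theorem 2.** *In either case, under (A2)–(A4), the problem is equivalent to $(R2)$ within*
$$L\sigma\Big(7\sqrt{r/R}+R\beta/\sigma^3\Big).$$
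*Model $(R2)$ has $S_0(R^2+1)^R$ scenarios. In the Gaussian case, $R=\lceil49r/\epsilon^2\rceil$ gives an error of at most $\epsilon L\sigma$ with $S_0\exp(O(r\epsilon^{-2}\log(2r/\epsilon)))$ scenarios.*

*Proof.* We first show that every feasible policy can be extended to satisfy (4). Maintain a matrix $Q^*$, initially zero. The matrix $K_t$ is known once $a_t$ is chosen. While $K_t-Q^*$ has an eigenvalue of at least $\eta^2$, take a corresponding unit eigenvector $e$ and add $\eta^2ee^\top$ to $Q^*$. At the same time, open a new surrogate with the direction $e_j$ nearest to $e$.

The matrix $K_t-Q^*$ stays positive semidefinite. Since $\operatorname{tr}K_t\le R\eta^2$, there are at most $R$ such steps in all. When the steps of period $t$ end, $\|K_t-Q^*\|\le\eta^2$. Also $\|ee^\top-e_je_j^\top\|\le1/R$, so $\|Q_t-Q^*\|\le\eta^2$. Hence (4) holds. As before, we may regard the two problems as having the same plans.

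Conversely, (4) implies $\|K_t-Q_t\|\le4\eta^2$. Let $P$ be either problem and $P'$ the other, with increment covariances $C_t$ and $C'_t$. Define
$$G_t=5\eta^2\,\mathrm{Id}+\sum_{\tau\le t}(C'_\tau-C_\tau),\qquad\mu_t=N(0,G_t).$$
The eigenvalues of $G_t$ lie in $[\eta^2,9\eta^2]$. Thus $\mu_t$ contains the factor $N_{\eta^2}$, and we can take $\kappa=3\eta\sqrt r$.

Since $G_{t-1}+C'_t=C_t+G_t$, the two laws in (5) coincide when all increments are replaced by Gaussian ones with the same covariance. We bound the cost by (1) and Proposition 2(a), with $\delta=\eta^2$. The original increments cost nothing in the Gaussian case and at most $\beta/\eta^2$ in the independent case. The surrogates consist of at most $R^3$ independent terms of norm $\eta/R$, so they cost at most $\eta$. Therefore
$$2\kappa+\Delta\le6\eta\sqrt r+\eta+\beta/\eta^2,$$
and Proposition 1 gives the result. □

For the discrete distributions usual in applications, the bound of Theorem 1 improves by one exponential in $r$.

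**Corollary 1.** *In the independent case, under (A2)–(A3), suppose every outcome of every source has probability at least $p$. Suppose also that $\sum_iv_i\le\sigma^2$, where $v_i$ is the largest second moment of a piece of source $i$. Then an error of $2\epsilon L\sigma$ is attained with $S_0\exp(\operatorname{poly}(r,1/\epsilon,1/p))$ scenarios.*

*Proof.* Put $R=\lceil49r/\epsilon^2\rceil$ and $n=\lceil R^2/(p\epsilon^2)\rceil$. Fewer than $n$ sources have $v_i>\sigma^2/n$. Move them into $\zeta$ and absorb their contributions in $F$. This multiplies $S_0$ by at most $p^{-n}$. Every remaining piece has norm at most $\sigma/\sqrt{np}$, so $R\beta/\sigma^3\le R/\sqrt{np}\le\epsilon$. Apply Theorem 2. □

A solution of a reduced model with $N$ scenarios converts into a policy that uses at most $N$ different plans. The next theorem limits every model with this property.

**Theorem 3.** *Let $r\ge1$, $0<\epsilon\le1/33$ and $n=\lfloor(33\epsilon)^{-2}\rfloor$. There is a problem satisfying (A1)–(A4), with $L=\sigma=S_0=1$ and fixed opening times, in which every $\epsilon$-optimal policy uses more than $\frac12e^{rn/8}$ plans. The sources can be taken independent and either Gaussian or two-valued.*

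*Proof.* Put $s=(rn)^{-1/2}$. For $t=1,\dots,n$, let the coordinates of $X_t$ be independent, and either $N(0,s^2)$ or uniform on $\{-s,s\}$. After observing $M_t$, the decision-maker announces $y_t\in\mathbb R^r$. The loss is $n^{-1}\sum_t|M_t-y_t|$, truncated at one. Its optimal value is zero.

Fix a plan $y$ and put $y_0=0$. Each of the $rn$ coordinates of the vectors $X_t-(y_t-y_{t-1})$ has absolute value at least $s/2$ with probability at least $1/2$, independently. By Hoeffding's inequality, at least $rn/4$ of them do, except with probability $e^{-rn/8}$. When this happens,
$$2\sum_t|M_t-y_t|\ \ge\ \sum_t|X_t-(y_t-y_{t-1})|\ \ge\ \frac1{\sqrt r}\cdot\frac{rn}4\cdot\frac s2=\frac{\sqrt n}8.$$
If a policy uses at most $\frac12e^{rn/8}$ plans, this holds for all of them simultaneously with probability at least $1/2$. Its expected loss is then at least $1/(32\sqrt n)>\epsilon$. □

We add some remarks.

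1. Theorems 2 and 3 show that, for Gaussian sources, control over the times of observation increases the worst-case exponent by at most a logarithmic factor.

2. In the independent case, (3) and (4) are linear in the binary variables that select openings, modes and directions. In the Gaussian case, $K_t=\operatorname{Cov}(g,\theta)\Lambda$. Here row $i$ of $\Lambda$ vanishes if source $i$ is unopened, and row $i$ of $\operatorname{Cov}(\theta,\theta)\Lambda-\operatorname{Cov}(\theta,g)$ vanishes if it is opened. These are linear disjunctions.

3. In each reduced scenario, $M_t$ is linear in binary variables. Suppose the deterministic problem is a bounded mixed-integer linear program whose data are affine in the totals. Then $(P2)$ for the reduced problem can be written as a mixed-integer linear program. For fixed $r$ and $\epsilon$, its numbers of variables and constraints are polynomial in $S_0$, $I$, $T$, the number of modes and the size of the deterministic problem.

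4. The results do not cover the whole class of [9]. In the sizes problem each uncertain cost multiplies its own decision, so that $r=I$ and nothing is gained. Sources that enter hard constraints must be kept in $\zeta$.

## 7. Algorithm for converting policies

Let $\pi$ be a feasible policy of $P$, and assume (5). For each sequence of openings and modes up to period $t$, fix a joint law $\mathcal C_t$ of a triple $(U,Y,D)$ with the following properties.

- The vector $U$ has law $\mu_{t-1}*\nu_t'$.
- The variables $Y$ and $D$ are independent. The first has the law of the signal of $P$, and the second has law $\mu_t$.
- If $X$ is the increment determined by $Y$, then $E|U-X-D|=W(\mu_{t-1}*\nu'_t,\nu_t*\mu_t)$.

To obtain this law, take an optimal coupling of $U$ and $X+D$, and then draw $(Y,D)$ given $X+D$. Only finitely many such laws are needed. The following steps define a policy of $P'$.

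**Step 1** *Initialization:* Draw the reserve $D_0$ from $\mu_0$ and set $t=1$.

**Step 2** *Decision:* Give $\pi$ the simulated signals $Y_1,\dots,Y_{t-1}$ and the real observations $o_1,\dots,o_{t-1}$. Implement the decision $a_t$ that it returns.

**Step 3** *Deposit:* Observe the real increment $X'_t$ and set $U_t=D_{t-1}+X'_t$.

**Step 4** *Withdrawal:* Using fresh random numbers, draw $(Y_t,D_t)$ from $\mathcal C_t$ conditionally on $U=U_t$. If $t<T$, increase $t$ by one and go to step 2.

The algorithm involves no optimization over plans, only transport problems in $\mathbb R^r$. It is essential that $\pi$ never sees the reserve. From its point of view, the reserve keeps the law $\mu_t$ whatever decisions it takes.

## 8. Results for two applications

In the following problems the totals are not present in the original description and have to be constructed. Assumption (A2) remains in force.

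### 8.1. Capacity expansion with many units

We consider a variant of the process network problem of [9]; related field development problems appear in [8]. The size of a unit is fixed at installation, and its parameter $\theta_i$ is then revealed. The parameters are independent. In every period all installed units are operated optimally, using each of their known parameters. The units keep no stocks of their own and exchange $d$ chemicals. Any imbalance can be bought or disposed of at bounded prices.

By linear programming duality, the profit has the form
$$F_0(a,\zeta)+\sum_tL_t\min_{\lambda\in\Lambda_t}\Big\{c_t(a,\zeta,\lambda)+\sum_{i\in A_t}f_i(\lambda,\theta_i)\Big\}.\tag{7}$$
Here $A_t$ is the set of installed units and the $L_t$ are discount factors with sum $L$. The set $\Lambda_t$ of prices lies, after scaling, in the unit ball of $\mathbb R^d$. The function $f_i$ is the best margin of unit $i$, in its chosen size, at given prices. We assume that $F_0$ and $c_t$ are bounded. We also assume that $f_i$ is bounded by $s_i$ and is $s_i$-Lipschitz on the ball, with $\sum_{i\in A_T}s_i^2\le s^2$ for every feasible plan.

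**Corollary 2.** *Under these assumptions, a reduced model with $S_0N(d,\epsilon)$ scenarios gives the optimal value of (7) within $\epsilon Ls$, and a $2\epsilon Ls$-optimal policy. The number $N(d,\epsilon)$ depends only on $d$ and $\epsilon$.*

*Proof.* Put $Z_t(\lambda)=\sum_{i\in A_t}(f_i(\lambda,\theta_i)-Ef_i(\lambda,\theta_i))$. Under any feasible policy, $Z_t(\lambda)-Z_t(\lambda')$ is a sum of martingale differences. The term of unit $i$ lies in an interval of length $2s_i|\lambda-\lambda'|$. Hoeffding's lemma [10] therefore gives
$$\Pr\{|Z_t(\lambda)-Z_t(\lambda')|>x\}\le2\exp\big(-x^2/(2s^2|\lambda-\lambda'|^2)\big).$$
For such a process, the entropy bound [19, Corollary 2.2.8] gives, with an absolute constant $C$ and for $\tau\le1$,
$$E\sup_{|\lambda-\lambda'|\le\tau}|Z_t(\lambda)-Z_t(\lambda')|\le Cs\int_0^\tau\sqrt{d\log(3/u)}\,du.$$

Choose $\tau=\tau(d,\epsilon)$ so that the right side is at most $\epsilon s/2$. In (7), keep the means and replace $Z_t(\lambda)$ by its value at the nearest point of a $\tau$-net. This changes the expected profit of every feasible policy by at most $\epsilon Ls/2$.

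The values of $Z_t$ on the net are $r\le(3/\tau)^d$ totals. They satisfy (A3), and (A4) holds with $\sigma^2=rs^2$. Apply Theorem 1 with accuracy $\epsilon/(18\sqrt r)$. □

### 8.2. Exploration with a hidden common state

Suppose the sources are correlated through a hidden state $\chi\in\{1,\dots,r\}$, which is independent of $\zeta$ and has probabilities $p_k$. Given $\chi=k$, the sources are independent, and source $i$ has density $\exp(\ell_{ik})$ with respect to a reference law. The profit is $f(a,\zeta,\chi)\in[0,1]$. We assume that the available information is bounded: $|\ell_{ik}|\le s_i$, and $\sum_{i\in A_T}s_i^2\le s^2$ for the set $A_T$ opened by any feasible plan.

**Corollary 3.** *Under these assumptions, a reduced model with $S_0N(r,s,\epsilon)$ scenarios gives the optimal value within $\epsilon$, and a $2\epsilon$-optimal policy. The number $N(r,s,\epsilon)$ depends only on its arguments.*

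*Proof.* Let $\bar E$ denote expectation when the sources are independent with their reference laws. Put $Z_k=\exp\sum_{i\in A_T}\ell_{ik}(\theta_i)$. Every policy has expected profit
$$\bar E\sum_kp_kf(a,\zeta,k)Z_k,$$
and feasibility is the same under the true and the reference measure.

A variable with mean one and values in $[e^{-s_i},e^{s_i}]$ has second moment at most $2\cosh s_i-1\le e^{s_i^2}$. Conditioning period by period gives $\bar EZ_k^2\le e^{s^2}$. Hence replacing $Z_k$ by $\min\{Z_k,B\}$, with $B=2e^{s^2}/\epsilon$, changes every expected profit by at most $\epsilon/2$.

The truncated profit is $B$-Lipschitz in the $r$ centered sums of the $\ell_{ik}$, and (A4) holds with $\sigma^2=rs^2$. Apply Theorem 1 with an error of at most $\epsilon/2$. □

## 9. Conclusions

We have considered independent or Gaussian sources that affect only the objective, through a bounded number of totals. For such sources, the exponential number of scenarios in models of decision dependent uncertainty can be avoided. A bounded number of surrogate sources preserves the optimal value up to $\epsilon L\sigma$, under arbitrary constraints on the decisions and for any horizon. In the Gaussian case, the logarithm of the required number of scenarios is of order $r/\epsilon^2$, up to a logarithmic factor.

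The results concern the size of the model, which is still at least as hard to solve as the deterministic problem. The constants are too large for direct use, and we have made no computational tests. We do not know whether the double exponential in $r$ in Theorem 1 is necessary.

## A. Proof of Proposition 1

Run the algorithm of section 7. Let $\mathcal H_t$ be the $\sigma$-field generated by $\zeta$, the random numbers of $\pi$ and the simulated signals $Y_1,\dots,Y_t$. The decisions $a_1,\dots,a_{t+1}$ are $\mathcal H_t$-measurable. We prove two statements by induction.

(i) The variables that generate $\mathcal H_t$ have the same joint law as when $\pi$ is used in $P$.

(ii) Given $\mathcal H_t$, the reserve $D_t$ has law $\mu_t$.

Both hold for $t=0$. Suppose they hold for $t-1$. By (i), the decisions $a_1,\dots,a_t$ almost surely begin a feasible plan, so $\mathcal C_t$ is defined.

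By (A1) for $P'$, the real increment $X'_t$ has law $\nu'_t$ given $\mathcal H_{t-1}$ and $D_{t-1}$. Together with (ii), this shows that $U_t$ has law $\mu_{t-1}*\nu'_t$ given $\mathcal H_{t-1}$. By step 4, the triple $(U_t,Y_t,D_t)$ then has law $\mathcal C_t$ given $\mathcal H_{t-1}$. Under this law, $Y_t$ has the distribution prescribed by (A1) for $P$, which proves (i). Moreover $D_t$ is independent of $Y_t$ and has law $\mu_t$, which proves (ii).

By (i), the pair $(a,\zeta)$ has the same law as under $\pi$, so the new policy is feasible. Let $M_t$ be the simulated totals and $M'_t$ the real ones. By (i), $EF(a,\zeta,M)$ is the expected profit of $\pi$. The expected profit of the new policy is $EF(a,\zeta,M')$.

Since $U_\tau=D_{\tau-1}+X'_\tau$, we have
$$M'_t-M_t=D_t-D_0+\sum_{\tau\le t}(U_\tau-X_\tau-D_\tau).$$
By (ii) and (5), $E|D_t|+E|D_0|\le2\kappa$. Given $\mathcal H_{\tau-1}$, the expected norm of term $\tau$ of the sum is $W(\mu_{\tau-1}*\nu'_\tau,\nu_\tau*\mu_\tau)$. Hence $E|M'_t-M_t|\le2\kappa+\Delta$ for every $t$. The result follows from (A3). □

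## B. Proof of Proposition 2

By Kantorovich–Rubinstein duality, $W_\delta(\alpha,\alpha')$ is the supremum of $\int\psi\,d\alpha-\int\psi\,d\alpha'$ over the functions $\psi=f*N_\delta$ with $f$ 1-Lipschitz.

For $k\ge2$, write $N_\delta$ as a convolution of $k-1$ equal Gaussian factors. Put one directional derivative on $f$ and one on each factor. The derivative of each factor in a unit direction has $L^1$ norm $\sqrt{2(k-1)/(\pi\delta)}$. In the norm of multilinear forms, this gives
$$\|D\psi\|\le1,\qquad\|D^2\psi\|\le\delta^{-1/2},\qquad\|D^3\psi\|\le\tfrac43\delta^{-1},\qquad\|D^4\psi\|\le3\delta^{-3/2}.\tag{B.1}$$

*Proof of (a).* Let $G$ have law $N(0,C)$. Since $E|G|^4\le3v^2$, we have $E|G|^3\le3^{3/4}v^{3/2}\le3^{3/4}E|X|^3$. The first two moments of $X$ and $G$ agree. Taylor's formula therefore gives
$$|E\psi(X)-E\psi(G)|\le\frac16\cdot\frac4{3\delta}\,(1+3^{3/4})\,E|X|^3\le\frac{E|X|^3}\delta.\qquad\square$$

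*Proof of (b).* For $x\ne0$, put $e_x=x/|x|$ and
$$H_x\psi(y)=\frac{\psi(y+x)-\psi(y)-D\psi(y)x}{|x|^2}=\int_0^1(1-u)\,D^2\psi(y+ux)[e_x,e_x]\,du.$$
Put $H_0=0$. Since $X$ is centered,
$$E\psi(X)=\psi(0)+E\big[|X|^2H_X\psi(0)\big].\tag{B.2}$$

If $|x|>J\rho$, then $|H_x\psi|\le2/|x|\le2\epsilon$. If $x$ has type $z$, then $|x-z|\le2\rho$ and $|e_x-e_z|\le1/J\le\epsilon\rho$. The integral formula and (B.1) give
$$|H_x\psi-H_z\psi|\le\tfrac16\|D^3\psi\|\,|x-z|+\|D^2\psi\|\,|e_x-e_z|\le\tfrac49\epsilon+\epsilon^2\sqrt\delta\le2\epsilon.$$
Define $\mathcal L=\sum_z\gamma_z(X)H_z$. It follows from (B.2) that
$$|E\psi(X)-\psi(0)-\mathcal L\psi(0)|\le2\epsilon v.\tag{B.3}$$

The operator $\mathcal L$ is the generator of the centered compound Poisson process whose law at time $u$ is $\Pi(u\gamma(X))$. Thus the function $b(u)=\int\psi\,d\Pi(u\gamma(X))$ satisfies
$$b(0)=\psi(0),\qquad b'(0)=\mathcal L\psi(0),\qquad|b''|\le\sup|\mathcal L^2\psi|.$$
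Applying the integral formula twice gives $|\mathcal L^2\psi|\le\frac14v^2\|D^4\psi\|$. Since $v\le v_0=\epsilon\delta^{3/2}$, we obtain
$$|b(1)-\psi(0)-\mathcal L\psi(0)|\le\tfrac38v^2\delta^{-3/2}\le\epsilon v.\tag{B.4}$$
Adding (B.3) and (B.4) proves the result. □
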